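\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Drift of SLAM on Lattices of Submaps:\\
Vertical Walls Are the Degenerate Planes of Visual-Inertial Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the best achievable error in simultaneous localization and mapping (SLAM) grows with the size of the mapped region. The region is a square or cubic lattice of submaps with side $L$, linked by short-range, analytic, locally identifying measurements with Gaussian noise of level $\sigma$. The risk is the minimax position error after alignment, over worlds whose local geometry is within a small fixed tolerance of a nominal one. For six sensor suites, and whenever $\sigma\log L$ is below a constant, we find this risk up to constant factors in the nonlinear model. With a camera and an inertial unit, the root-mean-square error is of order $\sigma\sqrt{\log L}$ on each non-vertical plane, but of order $\sigma L$ on a vertical plane such as a shelf front. In a volume, it is of order $\sigma\sqrt L$ with a camera alone, and of order $\sigma$ with each of the other five suites. An algebraic test decides which law applies. The upper bounds are attained by holomorphic estimators, evaluated after imaginary noise is added to the data.
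\end{abstract}

\section{INTRODUCTION}
A small unmanned aerial vehicle (UAV) is attractive for taking inventory in shops and warehouses, provided that it can fly without installed positioning equipment. Greiff et al.~\cite{greiff} showed that this is possible in a laboratory. They combined a tracking controller on $\mathrm{SU}(2)\times\R^3$ with SLAM based on one camera and an inertial measurement unit (IMU), scanned a set of shelves, and landed a few centimeters from the starting point. Such a controller acts on estimated positions, so the flight inherits the errors of the map. Whether this accuracy survives at the size of a store is therefore a question about estimation.

Observability analysis does not answer it. Under sufficient excitation, visual-inertial SLAM determines everything except a global translation and heading~\cite{hesch}, whether the camera scans a floor or a wall. We show that the two cases nevertheless have very different error growth, and that the wall is the bad one. In the model below, adding an IMU to a camera does not even improve the growth rate on a vertical plane.

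The closest earlier result is that of Barooah and Hespanha~\cite{barooah}. For linear measurements of relative position, they proved that the variance grows linearly, logarithmically, or not at all in networks of dimension one, two, or three. Their model corresponds to known orientation and scale. With unknown orientations, error growth has been analyzed along chains~\cite{knuth}, and Cram\'er--Rao bounds are available for rotation and pose graphs~\cite{boumal,chen}. Photogrammetry has a linearized theory of image strips and blocks, which includes the cubic growth of variance along a strip~\cite{forstner}. At finite noise, recovery thresholds are known for synchronization over compact groups on grids~\cite{abbe,garban}, a problem that has no positions. We know of no earlier matching upper and lower bounds for positions in the nonlinear problem on planes or volumes, nor of a classification by sensor suite.

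\subsection{Contributions}
The following results hold for the lattice model of Section~\ref{sec:problem}, with a small fixed tolerance on the local geometry and with $\sigma\log L$ below a constant.
\begin{itemize}
\item The minimax error is determined up to constants for six sensor suites, on every plane and in a volume (Proposition~\ref{prop:main} and Table~\ref{tab}). The lower bounds apply to all estimators, biased or not.
\item A finite system of linear equations selects between two growth laws (Definition~\ref{def:rigid}). For visual-inertial SLAM, it singles out exactly the vertical planes.
\item Estimators attaining these laws are constructed for $L$ up to $e^{c/\sigma}$. They use the imaginary-noise device of Stefanski~\cite{stefanski,novick}. A martingale argument extends this device to implicitly defined estimators whose dimension grows with the map.
\end{itemize}

\subsection{Notation}
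The vertical unit vector is $\mathbf e_3$, the imaginary unit is $\im$, and $S(\omega)v=\omega\times v$. The Euclidean norm of a vector and the Frobenius norm of a small matrix are written $|\cdot|$. For an array $x$ of such objects, $\|x\|^2=\sum|x_n|^2$, $\|x\|_\infty=\max|x_n|$, and $\bar x$ is the mean. For a linear map $J$, we write $\|J\|$ for the operator norm, $\|J\|_{\HS}$ for the Hilbert--Schmidt norm, and $J^+$ for the pseudoinverse. Positive constants $c,C$ may change between lines and never depend on $\sigma$ or the lattice size. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Structure}
Section~\ref{sec:prelim} defines the sensor suites and the lattice. Section~\ref{sec:est} poses the problem, explains the geometry and the estimator, and states the main result. Section~\ref{sec:examples} treats a long aisle, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

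\section{PRELIMINARIES}\label{sec:prelim}
We describe a set of sensors by the transformations of the world that it cannot detect.

\begin{definition}[Sensor suite]
A suite is one of the six matrix Lie algebras $\g=\mathfrak s\oplus\mathfrak r$, where
\[
\mathfrak s\in\{0,\ \R I\},\qquad \mathfrak r\in\{0,\ \R S(\mathbf e_3),\ \mathfrak{so}(3)\}.
\]
Its group is $G=\exp\g\subset\R_{>0}\cdot\mathrm{SO}(3)$.
\end{definition}

Here $\mathfrak s=0$ if metric scale is sensed. A gravity sensor reduces $\mathfrak r$ to rotations about the vertical, and an additional compass reduces it to zero. The non-metric phase of the system in~\cite{greiff} has $\g=\R I\oplus\mathfrak{so}(3)$, and its metric phase has $\g=\R S(\mathbf e_3)$.

\begin{definition}[Lattice]
Let $d\in\{2,3\}$, $V=\prod_{a=1}^d\{1,\dots,L_a\}$ and $N=|V|$. Except in Section~\ref{sec:examples}, all $L_a$ equal $L\ge3$. Let $T=[t_1\cdots t_d]\in\R^{3\times d}$ have orthonormal columns. Node $i$ has nominal position $Ti$. An edge is a pair $e=(i,j)$ for which $j-i$ is a standard basis vector, and we set $t_e=T(j-i)$ and $(Du)_e=u_j-u_i$.
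\end{definition}

The eigenvalues of $D^\top D$ are $\mu_k=\sum_a4\sin^2(\pi k_a/2L_a)$, with $0\le k_a<L_a$. Define
\[
\gamma_1=\frac1N\sum_{k\ne0}\mu_k^{-1},\qquad \gamma_2=\frac1N\sum_{k\ne0}\mu_k^{-2}.
\]
As $\mu_k\le4d$, we have $c\le\gamma_1\le C\gamma_2$. With equal sides, $\mu_k\asymp|k|^2/L^2$, so
\begin{equation}\label{eq:gamma}
\gamma_1\asymp\log L\quad(d=2),\qquad \gamma_1\asymp1\quad(d=3),\qquad \gamma_2\asymp L^{4-d}.
\end{equation}

\begin{definition}[Lift to $2\times2$ matrices]\label{def:lift}
Extend the hat map of $\mathrm{SU}(2)$ complex-linearly to $\Cx^3$. For $A=\alpha I+S(\omega)$, define
\[
\widehat\omega=\begin{bmatrix}\im\omega_3&-\omega_2+\im\omega_1\\ \omega_2+\im\omega_1&-\im\omega_3\end{bmatrix},
\qquad \widetilde A=\tfrac12(\alpha I+\widehat\omega).
\]
For invertible $q\in\Cx^{2\times2}$, let $\mathsf Q(q)$ be the linear map of $\Cx^3$ given by $\widehat v\mapsto q\widehat vq^{-1}$ if $\mathfrak s=0$, and by $\widehat v\mapsto\det(q)\,q\widehat vq^{-1}$ otherwise.
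\end{definition}

The map $A\mapsto\widetilde A$ preserves brackets, $\mathsf Q$ is a holomorphic homomorphism, and $\mathsf Q(e^{\widetilde A})=e^A$ for $A\in\g$. We also use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Bogovskii's theorem}~\cite[Section III.3]{galdi}. On a cube $\Omega\subset\R^d$, every $\alpha\in L^2(\Omega)$ with mean zero equals $\operatorname{div}v$ for some $v\in H_0^1(\Omega)^d$ with $\|\nabla v\|_{L^2}\le C\|\alpha\|_{L^2}$. By scaling, $C$ depends only on $d$.
\item[(F2)] \emph{Conformal martingales}~\cite[Chapters IV and V]{revuz}. Let $Y_t=Y_0+W_t+\im W'_t$, with independent standard vector Brownian motions $W,W'$. Let $\tau\le\sigma^2$ be a stopping time up to which $Y$ stays in a compact subset of the domain of a scalar holomorphic function $g$. Then $g(Y_{t\wedge\tau})$ is a martingale, and
\[
\Ex|g(Y_\tau)-g(Y_0)|^2=2\,\Ex\int_0^\tau\|g'(Y_t)\|^2dt.
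\]
If $\|g'(Y_t)\|^2\le\Lambda$ up to $\tau$, then $\Pr\{\sup_{t\le\tau}|g(Y_t)-g(Y_0)|\ge\epsilon\}\le4\exp(-\epsilon^2/(4\Lambda\sigma^2))$.
\item[(F3)] \emph{The van Trees inequality}~\cite{gill}. Let $u$ have a compactly supported density $\varpi$ on a Euclidean space, with $\sqrt\varpi$ Lipschitz. Let $y\sim\mathcal N(m(u),\sigma^2I)$ with $m$ smooth. Every estimator satisfies $\Ex\|\hat u-u\|^2\ge\tr\mathcal I^{-1}$, where $v^\top\mathcal Iv=\sigma^{-2}\Ex\|m'(u)v\|^2+4\int(\partial_v\sqrt\varpi)^2$.
\end{itemize}

\section{THE ESTIMATION PROBLEM}\label{sec:est}

\subsection{Problem Statement}\label{sec:problem}
Each node is a submap, that is, a bounded collection of keyframes and landmarks. It carries a frame with origin $p_i=Ti+u_i$ and with orientation and scale $Q_i=e^{A_i}$, where $A_i\in\g$. A vector $\lambda_i$ of bounded dimension collects the deviations of its other unknowns from their nominal values. These include landmark and keyframe coordinates in that frame, velocities, and sensor biases. A \emph{world} is an array $\theta=(p_i,A_i,\lambda_i)_{i\in V}$ in the set
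\[
\Theta_\delta=\{\theta:\ \|Du\|_\infty\le\delta,\ \|A\|_\infty\le\delta,\ \|\lambda\|_\infty\le\delta\}.
\]
Fix a range $\ell\ge1$. For $|i-j|\le\ell$, including $i=j$, let
\begin{equation}\label{eq:r}
r_{ij}=\big(Q_i^{-1}(p_j-p_i)-T(j-i),\ \log(Q_i^{-1}Q_j)\big),\qquad w_{ij}=(r_{ij},\lambda_i,\lambda_j).
\end{equation}
The data are
\begin{equation}\label{eq:data}
y_{ij}=h_{ij}(w_{ij})+\sigma n_{ij},
\end{equation}
where the $h_{ij}$ are known real functions and the $n_{ij}$ are independent standard Gaussian vectors of bounded dimension. The functions may differ between pairs, and some may vanish. The law of the data is unchanged by a global translation or a global element of $G$. We therefore use the mean-square position error after alignment,
\[
\Err(\hat p,p)=\inf_{M\in G,\ o\in\R^3}\ \frac1N\sum_{i\in V}|M\hat p_i+o-p_i|^2 .
\]

\begin{problem}
Determine the order in $\sigma$ and $L$ of
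\[
\Risk=\inf_{\hat p}\ \sup_{\theta\in\Theta_\delta}\ \Ex_\theta\,\Err(\hat p,p),
\]
where the infimum is over all, possibly randomized, estimators based on~\eqref{eq:data}.
\end{problem}

\subsection{Geometric Intuition}
Apply an undetectable transformation to each submap, and let it vary slowly from one submap to the next, at rate $B_a\in\g$ in direction $a$. The moved submaps fit together to first order only if the displacements around each lattice square sum to zero. This leads to the following test.

\begin{definition}\label{def:rigid}
The pair $(\g,T)$ is \emph{flexible} if there are $B_1,\dots,B_d\in\g$, not all zero, with
\begin{equation}\label{eq:prol}
B_at_b=B_bt_a\qquad\text{for all }a,b.
\end{equation}
Otherwise it is \emph{rigid}.
\end{definition}

In differential geometry, the solutions of~\eqref{eq:prol} are known as a first prolongation. Part (ii) below is the classical computation for the conformal algebra~\cite{kobayashi}.

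\begin{proposition}\label{prop:class}
(i) For $d=2$, the pair is flexible if and only if either $\dim\g\ge2$, or $\g=\R S(\mathbf e_3)$ and $\mathbf e_3\in\operatorname{span}(t_1,t_2)$. (ii) For $d=3$, it is flexible if and only if $\g=\R I\oplus\mathfrak{so}(3)$. (iii) In every flexible case there are analytic maps $\Phi$ and $Q$ from a neighborhood of $0\in\R^d$ to $\R^3$ and $G$, with
\begin{equation}\label{eq:flex}
\partial_a\Phi=Q\,t_a,\qquad Q(0)=I,\qquad \Phi''(0)\ne0 .
\end{equation}
\end{proposition}

\begin{proof}
(i) There are three scalar equations in $2\dim\g$ unknowns, so $\dim\g\ge2$ implies flexibility. If $\g=\R B$, a nonzero solution exists exactly when $B$ annihilates a nonzero vector of the plane. This never happens for $B=I$. For $B=S(\mathbf e_3)$, it happens exactly when the plane contains $\mathbf e_3$.

(ii) Put $B(x)=\sum_a(t_a\cdot x)B_a$, so that~\eqref{eq:prol} reads $B(x)y=B(y)x$. The symmetric part of $B(x)$ is $(v\cdot x)I$ for some $v$. The map $B_v(x)=(v\cdot x)I+S(v\times x)$ also satisfies $B_v(x)y=B_v(y)x$. Hence $z^\top(B-B_v)(x)y$ is symmetric in $(x,y)$ and antisymmetric in $(y,z)$, which forces $B=B_v$. For $v\neq0$, this involves scalings and rotations about two independent axes.

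(iii) For $d=2$, we may choose $B_1$ and $B_2$ to commute. This is automatic for abelian $\g$, and otherwise we take $(S(t_2),0)$. With $Q(x)=\exp(x_1B_1+x_2B_2)$, equation~\eqref{eq:prol} gives $\partial_1(Qt_2)=\partial_2(Qt_1)$, so $\Phi$ exists. Its second derivatives at zero are the $B_at_b$. They do not all vanish, because nonzero elements of $\g$ have rank at least two. For $d=3$, compose $T$ with the M\"obius map
\[
x\mapsto\frac{x-|x|^2v}{1-2v\cdot x+|v|^2|x|^2}=x+2(v\cdot x)x-|x|^2v+O(|x|^3),\qquad v\ne0,
\]
and let $Q$ be the Jacobian of the M\"obius map. This Jacobian is a scaled rotation.
\end{proof}

For visual-inertial SLAM on a wall, $\Phi$ curls the wall about a vertical axis. Curling preserves the direction of gravity and all lengths along the wall. A floor has no such deformation.

\subsection{Estimator Intuition}
Rigidity controls the variance of a linearized estimator, but does not control bias. For example, rotating a horizontal vector by a Gaussian heading error $\sigma n$ shortens its mean by the factor $\Ex e^{\im\sigma n}=e^{-\sigma^2/2}$. A bias of this kind can add up to $\sigma^2L$ across the map, far more than $\sigma\sqrt{\log L}$.

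With an independent standard Gaussian $n'$, however, $\Ex e^{\im\sigma(n+\im n')}=1$. More generally, entire functions of moderate growth become unbiased when imaginary noise of equal variance is added~\cite{stefanski,novick}. Our estimators are holomorphic only on a restricted set, and we must show that the perturbed data lie in that set. To this end, the proof turns on the complex noise gradually, as a Brownian motion. Every coordinate of the estimate is then a martingale. Bounds on derivatives in the $\ell^2$ norm thus give simultaneous control of all coordinates, at a logarithmic cost.

\subsection{The Two Growth Laws}

\begin{proposition}[Minimax drift]\label{prop:main}
Fix $d$, $\g$, $T$, $\ell$ and the bounds on the dimensions. Assume that, for fixed $R_0,K_0,\nu>0$:
\begin{itemize}
\item[(A1)] each $h_{ij}$ extends holomorphically to the complex ball $|w|<R_0$, where $|h_{ij}|\le K_0$;
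\item[(A2)] for each edge $e=(i,j)$, the map $h^e:w_{ij}\mapsto(h_{ii}(w_{ii}),h_{jj}(w_{jj}),h_{ij}(w_{ij}))$ satisfies $|(h^e)'(0)v|\ge\nu|v|$ for all $v$.
\end{itemize}
Then for every sufficiently small $\delta>0$ there is $c_0>0$ such that, whenever
\begin{itemize}
\item[(A3)] $\sigma^2\gamma_1\log L\le c_0$,
\end{itemize}
the minimax risk satisfies
\[
\Risk\asymp
\begin{cases}
\sigma^2\gamma_1,&\text{if $(\g,T)$ is rigid},\\
\sigma^2\gamma_2,&\text{if $(\g,T)$ is flexible}.
\end{cases}
\]
The threshold for $\delta$ depends only on the fixed quantities. The other constants depend only on these and on $\delta$. In the flexible case, the lower bound needs only (A1) and $\sigma\le1$.
\end{proposition}

\begin{proof}
We outline the argument, which is given in full in the Appendix. In the rigid case, a Korn inequality shows that~\eqref{eq:r} has a holomorphic left inverse whose derivative is bounded uniformly in $L$. In the flexible case, a linear system in the lifted variables of Definition~\ref{def:lift} takes its place. A common martingale lemma turns each into an estimator. The lower bounds follow from (F3), and from comparing the nominal world with the deformation~\eqref{eq:flex}.
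\end{proof}

Propositions~\ref{prop:class} and~\ref{prop:main}, with~\eqref{eq:gamma}, give Table~\ref{tab}. Its first row agrees with the linear laws of~\cite{barooah}.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Sensors&Undetected&Vertical plane&Other plane&Volume\\
\hline
Camera, IMU, compass&none&$\sqrt{\log L}$&$\sqrt{\log L}$&$1$\\
Camera, gravity, compass&scale&$\sqrt{\log L}$&$\sqrt{\log L}$&$1$\\
Camera, IMU&heading&$L$&$\sqrt{\log L}$&$1$\\
Camera, gravity&heading, scale&$L$&$L$&$1$\\
Stereo camera&rotation&$L$&$L$&$1$\\
Camera&rotation, scale&$L$&$L$&$\sqrt L$\\
\hline
\end{tabular}
\caption{The order of $\sqrt{\Risk}/\sigma$ under the assumptions of Proposition~\ref{prop:main}. Translations are undetected in every row, and each row is aligned by its own group.}
\label{tab}
\end{table}

\subsection{Comments on the Assumptions}
\subsubsection{Assumptions (A1) and (A2)}
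Reprojection functions at nonzero depth, preintegrated IMU factors~\cite{forster} and relative pose factors are analytic. The model thus covers bundle adjustment as well as pose graphs, with known calibration, known correspondences and whitened Gaussian noise. The nominal offsets of keyframes and landmarks from $p_i$ are absorbed in $h_{ij}$, so the scene and the flight need be neither periodic nor exactly planar. Assumption (A2) asks for enough parallax and inertial excitation to determine each pair of adjacent submaps. The model excludes distant landmarks, and it excludes structural priors such as those used for warehouse shelves in~\cite{savmap}.

\subsubsection{Assumption (A3)}
This holds if $\sigma\log L$ is small enough. For $d=3$, it suffices that $\sigma^2\log L$ is small enough. No upper bound is claimed for larger maps.

\subsubsection{The tolerance}
The result is local in the sense that the estimator knows each edge vector, orientation and nuisance vector to within $\delta$. This tolerance does not shrink with $\sigma$ or $L$, and it leaves the positions uncertain by order $\delta L$. We do not treat initialization without such knowledge, or flights whose measurement functions are chosen adaptively. The constants for a non-vertical plane depend on its inclination.

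\section{EXAMPLES}\label{sec:examples}
\subsection{A Long Aisle}
Shelves are usually much longer than they are high. The same proofs quantify the gain from scanning more rows.

\begin{proposition}\label{prop:aisle}
Let $d=2$, $t_2=\mathbf e_3$, $L_1=L\ge3$ and $L_2=H$, with $2\le H\le L$. Assume (A1), (A2) and $S(\mathbf e_3)\in\g$. For every sufficiently small $\delta$ there is $c_0>0$ such that
\[
\sigma^2\Big(\frac LH+\log H\Big)\log L\le c_0\qquad\Longrightarrow\qquad\Risk\asymp\sigma^2\frac{L^3}{H}.
\]
\end{proposition}

The proof is at the end of the Appendix. Relative to the cubic law for a single strip, $H$ rows and all loop closures between them gain only a factor of order $H$ in mean-square error.

\subsection{A Numerical Instance}
Suppose that the only data are the relative position and the relative heading angle on each edge. Curl the aisle with curvature $\kappa$. The means on vertical edges do not change. On horizontal edges, the heading changes by $\kappa$ and the position by at most $\kappa/2$. For $\kappa=\sigma/\sqrt{LH}$, the two mean data vectors are therefore at most $\sqrt5\,\sigma/2$ apart. Every test between the straight and the curled aisle then has average error probability above $0.28$.

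For illustration, take a spacing of $0.4$~m, four rows, and $\sigma=0.01$, which is $4$~mm and $0.57^\circ$ per edge. The curled aisle departs from its chord by about $\kappa(L-1)^2/8$ spacings. This is about $6$~mm for $L=10$, and about $0.24$~m for $L=100$. Centimeter accuracy on laboratory shelves is thus compatible with a much larger ambiguity along a $40$~m aisle.

\begin{remark}
These errors concern global coordinates. They matter when waypoints come from a floor plan, and need not affect a task that only uses positions relative to the nearest shelf.
\end{remark}

\section{CONCLUSIONS}\label{sec:concl}
For lattices of submaps satisfying (A1)--(A3), with a small fixed tolerance, the minimax error of SLAM follows one of two laws, selected by~\eqref{eq:prol}. With a camera and an IMU, the error on a square region is a fixed fraction of its side if the plane is vertical, and grows as $\sqrt{\log L}$ otherwise. The shelf scanning of~\cite{greiff} thus uses the one orientation of a plane for which these sensors give the worse law. No estimator removes this drift within the model, whereas a compass does. Sharp constants, strongly curved surfaces, and maps larger than (A3) allows remain open.

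\appendix
\section*{Appendix}
The first five parts prove Proposition~\ref{prop:main}, and the last proves Proposition~\ref{prop:aisle}. On $\Theta_\delta$ we have $|w_{ij}|\le C\delta$. We take $\delta\le1$ so small that $|w_{ij}|\le R_0/2$, where Cauchy's estimates bound the derivatives of $h_{ij}$. For a given world, $r^\circ$ is the array of the $r_{ij}$ over the edges, and $y^\circ$ is the mean of the data.

\subsubsection*{From holomorphic inverses to estimators}

\begin{lemma}\label{lem:mart}
Assume (A1) and (A2). Let $U$ be an open set of complex edge arrays $r$. Let $F$ and $P$ be holomorphic on $U$, where $F(r)$ is an array of at most $CN$ blocks of bounded size and $P(r)\in(\Cx^3)^V$. Suppose that, for a constant $\epsilon>0$ and some $\gamma\in\{\gamma_1,\gamma_2\}$:
\begin{itemize}
\item[(a)] for every world in $\Theta_\delta$, we have $r^\circ\in U$ and $\|F(r^\circ)\|_\infty\le\epsilon/2$, and $P(r^\circ)_i=M(p_i-\bar p)$ for all $i$ with some $M\in G$ satisfying $\frac12\le\|M\|\le2$;
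\item[(b)] the set $\mathcal K=\{r\in U:\|r\|_\infty\le1,\ \|F(r)\|_\infty\le\epsilon\}$ is compact;
\item[(c)] on $\mathcal K$, each scalar coordinate $g$ of $F$ has $\|g'\|^2\le C\gamma_1$, and $\|P'\|_{\HS}^2\le CN\gamma$.
\end{itemize}
If $\delta$ and the constant in (A3) are small enough, then $\Risk\le C\sigma^2\gamma$.
\end{lemma}

\begin{proof}
Consider the map $w\mapsto((h^e)'(0))^+(h^e(w)-h^e(0))$. By (A1), (A2) and Cauchy's estimates, its derivative is within $1/2$ of the identity on a complex ball of fixed radius $R_1\le1$. It is therefore injective there, and its image contains the ball of radius $R_1/2$. It follows that $h^e$ has a holomorphic left inverse on a ball of fixed radius $3R_2$ about $h^e(0)$, with values of norm at most one and derivative at most $2/\nu$.

Apply these inverses to the data of each edge, and keep the $r$-components. This defines a holomorphic map $k$ from data arrays to edge arrays. Each datum is used by at most $2d$ edges, so $\|k'\|\le C$. For small $\delta$, we have $|h^e(w_{ij})-h^e(0)|\le R_2$ in every world. Hence $k$ is defined on a neighborhood of $\{y:\|y-y^\circ\|_\infty\le R_2\}$, and $k(y^\circ)=r^\circ$.

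The estimator draws an independent standard Gaussian array $n'$ and computes
\[
\operatorname{Re}P\big(k(y+\im\sigma n')\big).
\]
It then projects each position onto the ball of radius $12L$, which contains $P(r^\circ)_i$. If the expression is undefined, it returns zero. This procedure does not depend on the world.

To analyze it, fix a world and realize $y+\im\sigma n'$ as $Y_{\sigma^2}$, where $Y_t=y^\circ+W_t+\im W_t'$. Let $\tau$ be the first time at which
\[
\|Y_t-y^\circ\|_\infty=R_2\qquad\text{or}\qquad\|F(k(Y_t))\|_\infty=\epsilon\qquad\text{or}\qquad t=\sigma^2 .
\]
Until one of these events occurs, $k(Y_t)$ lies in the compact subset $\mathcal K$ of $U$, so it cannot leave $U$ first. The stopped process stays in a compact subset of the domain of $F\circ k$ and $P\circ k$. By (a), stopping early requires some scalar coordinate of $Y$ or of $F(k(Y))$ to move by a fixed amount. Thus (F2), (c) and a union bound give
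\[
\Pr\{\tau<\sigma^2\}\le CN\exp\big(-c/(\sigma^2\gamma_1)\big).
\]
Summing the identity in (F2) over the coordinates of $P\circ k$ gives
\[
\Ex\|P(k(Y_\tau))-P(r^\circ)\|^2\le C\sigma^2N\gamma .
\]
Taking real parts and projecting do not increase the distance to $P(r^\circ)$. By (a), $\Err(\hat p,p)\le4\|\hat p-P(r^\circ)\|^2/N$, and this is always at most $CL^2$. Therefore
\[
\Ex\,\Err(\hat p,p)\le C\sigma^2\gamma+CL^2N\exp\big(-c/(\sigma^2\gamma_1)\big).
\]
Split the exponential into two equal factors. By (A3), one is at most $L^{-5}\le(L^2N)^{-1}$. The other is at most $C\sigma^2\gamma_1\le C\sigma^2\gamma$.
\end{proof}

\subsubsection*{Upper bound in the rigid case}
Let $\mathcal X$ be the space of arrays $x=(Du,A)$ with $A_i\in\g$ and $\bar A=0$. On the edges, \eqref{eq:r} becomes
\[
r(x)_e=\big(e^{-A_i}(t_e+(Du)_e)-t_e,\ \log(e^{-A_i}e^{A_j})\big).
\]
Its derivative at zero is $(Jx)_e=((Du)_e-A_it_e,\ (DA)_e)$. The next proof follows the classical derivation of Korn's inequality from a negative-norm estimate~\cite{duvaut}.

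\begin{lemma}\label{lem:korn}
If $(\g,T)$ is rigid, then $\|x\|\le C\|Jx\|$ on $\mathcal X$.
\end{lemma}

\begin{proof}
Interpolate $u$ and $A$ multilinearly on $\Omega=[1,L]^d$, and put $\xi_a=\partial_au-At_a$. On a unit cell, $\partial_au$ is a convex combination of the $(Du)_e$ in direction $a$, and $A$ is a convex combination of its corner values. Hence $\|\xi\|_{L^2}\le C\|Jx\|$. In the sense of distributions,
\[
(\partial_aA)t_b-(\partial_bA)t_a=\partial_b\xi_a-\partial_a\xi_b .
\]
Rigidity says that $(B_a)\mapsto(B_at_b-B_bt_a)$ is injective on $\g^d$. Applying a left inverse expresses each $\partial_aA$ as a fixed linear combination of first derivatives of $\xi$.

Let $A_\Omega$ be the mean of $A$ over $\Omega$, let $\alpha$ be a coordinate of $A-A_\Omega$, and take $v$ from (F1). Then
\[
\|\alpha\|_{L^2}^2=-\langle\nabla\alpha,v\rangle\le C\|\xi\|_{L^2}\|\nabla v\|_{L^2}\le C\|Jx\|\,\|\alpha\|_{L^2}.
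\]
For multilinear functions on a unit cell, the $L^2$ norm is equivalent to the norm of the corner values. Since $\bar A=0$, we obtain $\|A\|^2\le\sum_i|A_i-A_\Omega|^2\le C\|Jx\|^2$. Finally, $\|Du\|\le\|Jx\|+C\|A\|$.
\end{proof}

Complexify $\mathcal X$. Lemma~\ref{lem:korn} gives $J^+J=I$ and $\|J^+\|\le C$. Each $r(x)_e$ is holomorphic near zero and depends on three blocks of $x$, and each block affects at most $2d$ edges. Thus $\|r'(x)-J\|\le C\|x\|_\infty$ for small $\|x\|_\infty$. Choose a constant $\epsilon$ so that $\Psi=J^+\circ r$ satisfies $\|\Psi'-I\|\le\frac12$ on the convex set $\mathcal B=\{\|x\|_\infty<2\epsilon\}$. Then $\Psi$ is biholomorphic from $\mathcal B$ onto an open set. Define
\[
U=\{r:J^+r\in\Psi(\mathcal B)\},\qquad F(r)=\Psi^{-1}(J^+r)=(Du,A),\qquad P(r)=D^+(t_e+(Du)_e)_e .
\]
The set $\mathcal K$ is bounded. It is also closed, because the image of $\{\|x\|_\infty\le\epsilon\}$ under $\Psi$ is compact. This proves (b). Moreover, $\|F'\|\le2\|J^+\|\le C$ and $\|P'\|_{\HS}^2\le C\|D^+\|_{\HS}^2\le CN\gamma_1$, which proves (c) with $\gamma=\gamma_1$.

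To check (a), fix a world. By the Baker--Campbell--Hausdorff formula, the map
\[
B\mapsto B+\frac1N\sum_i\log(e^{-B}e^{A_i})=\bar A+O(\delta^2)
\]
sends the ball $|B|\le2\delta$ in $\g$ to itself, so it has a fixed point $B$. Transforming the world by $M=e^{-B}$ leaves $r^\circ$ unchanged and gives an element $x^\circ\in\mathcal X$ with $\|x^\circ\|_\infty\le C\delta$. For small $\delta$, we then have $F(r^\circ)=x^\circ$ and $P(r^\circ)_i=M(p_i-\bar p)$, and the bounds in (a) hold. Lemma~\ref{lem:mart} gives $\Risk\le C\sigma^2\gamma_1$.

\subsubsection*{Upper bound in the flexible case}
This construction works for every pair $(\g,T)$. Let $D_1$ map an edge array to its oriented sums around the unit squares, which we call faces. Let $D_2$ map a face array to its oriented sums around the unit cubes, with $D_2=0$ if $d=2$. A box is contractible, so $\ker D_1=\operatorname{range}D$ and $\ker D_2=\operatorname{range}D_1$. Hence each edge array $s$ with $D^\top s=0$ determines, linearly, a unique face array $\chi$ with
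\begin{equation}\label{eq:chi}
D_1^\top\chi=s,\qquad D_2\chi=0 .
\end{equation}
For node arrays $\beta$ and face arrays $\zeta$, we have
\begin{equation}\label{eq:point}
\|\beta-\bar\beta\|_\infty^2\le2^d\gamma_1\|D\beta\|^2,\qquad
\|\zeta\|_\infty^2\le2^d\gamma_1\big(\|D_1^\top\zeta\|^2+\|D_2\zeta\|^2\big).
\end{equation}
To see this, note that $D^\top D$ is a Kronecker sum of one-dimensional Neumann Laplacians. The operator $D_1D_1^\top+D_2^\top D_2$ preserves the direction of faces. For each direction, it is the Kronecker sum of two Dirichlet Laplacians along the face and, if $d=3$, a Neumann Laplacian across it. The normalized eigenvectors are products of sines and cosines, with squared entries at most $2^d/N$. In each block, the nonzero eigenvalues form a subfamily of $(\mu_k)_{k\neq0}$, and the face operator has no kernel. Expanding in these eigenvectors and applying Cauchy--Schwarz proves~\eqref{eq:point}.

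Write a complex edge array as $r_e=(\rho_e-t_e,\ X_e)$, and set $Z_e=\exp\widetilde X_e$. Consider the linear system
\begin{equation}\label{eq:lin}
D^\top s=0,\qquad \bar q=I,\qquad\text{where }s_e=q_j-q_iZ_e ,
\end{equation}
in the unknowns $q_i\in\Cx^{2\times2}$. It is square, since the range of $D^\top$ consists of the arrays with mean zero. Let $U$ be the open set on which it has a unique solution and all $q_i$ are invertible. With $\chi$ from~\eqref{eq:chi}, define the holomorphic maps
\[
F(r)=\big((q_i-I)_i,\ \chi\big),\qquad P(r)=D^+\big(\mathsf Q(q_i)\rho_e\big)_e .
\]
The potential $\chi$ is used below as in the div--curl arguments for harmonic maps~\cite{helein}.

\begin{lemma}\label{lem:sync}
There is a constant $\epsilon\in(0,\frac12)$ with the following property. Suppose that $q$ solves~\eqref{eq:lin} at $r$, with $\|q-I\|_\infty\le\epsilon$ and $\|\chi\|_\infty\le\epsilon$. Then $r\in U$. Moreover, a variation $\dot Z$ produces variations $\dot q_i=\beta_iq_i$ and $\dot\chi$ with
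\[
\|D\beta\|\le C\|\dot Z\|,\qquad \|\beta\|_\infty+\|\dot\chi\|_\infty\le C\sqrt{\gamma_1}\,\|\dot Z\| .
\]
\end{lemma}

\begin{proof}
Each $q_i$ is invertible, so any solution of the linearized system can be written as $\dot q_i=\beta_iq_i$. Using $q_iZ_e=q_j-s_e$, we find
\begin{equation}\label{eq:sdot}
\dot s_e=(D\beta)_e\,q_j+\beta_is_e-q_i\dot Z_e,\qquad D^\top\dot s=0 .
\end{equation}
Pair $\dot s$ with $D\beta$ in the Hermitian inner product. The result is zero. The first term has real part at least $(1-\epsilon)\|D\beta\|^2$, and the third has modulus at most $C\|D\beta\|\|\dot Z\|$. With $\psi_e=(D\beta)_e^*\beta_i$, the second term is
\[
\sum_e\tr(\psi_es_e)=\sum_f\tr\big((D_1\psi)_f\,\chi_f\big).
\]
Let $i(f)$ be the lowest corner of the face $f$. The oriented sum of $D\beta$ around $f$ vanishes, so
\[
(D_1\psi)_f=\sum_{e=(i,j)\subset f}\pm(D\beta)_e^*(\beta_i-\beta_{i(f)}),
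\qquad |(D_1\psi)_f|\le C\sum_{e\subset f}|(D\beta)_e|^2 .
\]
The second term therefore has modulus at most $C\epsilon\|D\beta\|^2$. For small $\epsilon$, this proves $\|D\beta\|\le C\|\dot Z\|$.

The conditions $\bar q=I$ and $\sum_i\dot q_i=0$ give
\begin{equation}\label{eq:mean}
\bar\beta=-\frac1N\sum_i(\beta_i-\bar\beta)q_i .
\end{equation}
With~\eqref{eq:point}, this bounds $\|\beta\|_\infty$ as claimed. Taking $\dot Z=0$ shows that the homogeneous system has only the zero solution, so $r\in U$.

Finally, put $\zeta_f=\dot\chi_f-\beta_{i(f)}\chi_f$. Replacing $\beta_{i(f)}$ by the value of $\beta$ at another corner of the same cell costs a bounded number of nearby entries of $D\beta$. From~\eqref{eq:chi} and its derivative, we get
\[
\|D_1^\top\zeta-(\dot s_e-\beta_is_e)_e\|+\|D_2\zeta\|\le C\epsilon\|D\beta\| .
\]
By~\eqref{eq:sdot}, it follows that $\|D_1^\top\zeta\|+\|D_2\zeta\|\le C\|\dot Z\|$. Now~\eqref{eq:point} bounds $\|\zeta\|_\infty$, and $\|\dot\chi\|_\infty\le\|\zeta\|_\infty+\epsilon\|\beta\|_\infty$.
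\end{proof}

We now check the hypotheses of Lemma~\ref{lem:mart}.

(a) At $r^\circ$, we have $Z_e=e^{-\widetilde A_i}e^{\widetilde A_j}$. Let $m$ be the mean of the matrices $e^{\widetilde A_i}$. Then $q_i=m^{-1}e^{\widetilde A_i}$ solves~\eqref{eq:lin}, with $s=0$, $\chi=0$ and $\|q-I\|_\infty\le C\delta$. For small $\delta$, Lemma~\ref{lem:sync} gives $r^\circ\in U$. The matrix $m$ is close to $I$ and has the form $\alpha I+\widehat\omega$, with $\alpha$ real and $S(\omega)\in\mathfrak r$. Hence $M=\mathsf Q(m)^{-1}$ lies in $G$ and is close to $I$. Since $\mathsf Q(q_i)\rho_e=M(p_j-p_i)$, we get $P(r^\circ)_i=M(p_i-\bar p)$.

(b) Along any sequence in $\mathcal K$, the arrays $r$, $q$ and $\chi$ are bounded, so a subsequence converges. The limit satisfies~\eqref{eq:chi}, \eqref{eq:lin} and the same bounds. By Lemma~\ref{lem:sync} it lies in $U$, and hence in $\mathcal K$.

(c) On $\mathcal K$, we have $\|\dot Z\|+\|\dot\rho\|\le C\|\dot r\|$, so Lemma~\ref{lem:sync} bounds the derivatives of the coordinates of $F$. By~\eqref{eq:mean}, $\beta$ is the image of $\beta-\bar\beta=D^+D\beta$ under an operator of norm at most $C$. The variation of $\mathsf Q(q_i)\rho_e$ is a bounded linear function of $\beta_i$ and $\dot\rho_e$. Therefore
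\[
P'=D^+K_1D^+K_2+D^+K_3,\qquad\|K_1\|,\|K_2\|,\|K_3\|\le C .
\]
H\"older's inequality for Schatten norms, with exponent four on both factors $D^+$, gives
\[
\|P'\|_{\HS}^2\le C\sum_{k\ne0}\mu_k^{-2}+C\sum_{k\ne0}\mu_k^{-1}\le CN\gamma_2 .
\]
Lemma~\ref{lem:mart} now gives $\Risk\le C\sigma^2\gamma_2$.

\subsubsection*{Lower bound in the rigid case}
Write $\|u\|_V=\|u\|/\sqrt N$. Let $\Pi$ be the orthogonal projection that removes from a node array its best affine approximation in $i$. It commutes with multiplication by constant matrices.

Both lower bounds use the following observation. Suppose that $\Err(\hat p,p)<\eta^2$ and $\Err(\hat p,p')<\eta^2$. After exchanging $p$ and $p'$ if necessary, there are $M\in G$ and $o\in\R^3$ with
\begin{equation}\label{eq:align}
\|M\|\le1,\qquad\|Mp+o-p'\|_V\le2\eta .
\end{equation}
Indeed, label the worlds so that the aligning matrices $M_1$ for $p$ and $M_2$ for $p'$ satisfy $\|M_2\|\le\|M_1\|$, and take $M=M_2M_1^{-1}$.

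Consider the compact submodel in which $A=0$, $\lambda=0$, $u=\Pi u$ and $\|Du\|_\infty\le\delta$. Suppose that two of its worlds satisfy~\eqref{eq:align}. The affine part of~\eqref{eq:align} gives $|(M-I)T|\le C\eta/L$. This implies $\|M-I\|\le C\eta/L$. If $|(M-I)T|\le\frac12$, the implication follows from $M(t_1\times t_2)=(Mt_1\times Mt_2)/|Mt_1|$, and otherwise from $\|M-I\|\le2$. The remaining part of~\eqref{eq:align} gives $\|Mu-u'\|_V\le2\eta$. Since $\|u\|_V\le CL$, we conclude that $\|u-u'\|_V\le C\eta$.

Given any estimate $\hat p$, let $\hat u$ minimize $\Err(\hat p,\cdot)$ over the submodel. For every true world in the submodel, the preceding paragraph shows that
\begin{equation}\label{eq:reduce}
\|\hat u-u\|_V^2\le C\,\Err(\hat p,p).
\end{equation}

On the range of $\Pi$, let $\varpi_0$ be the Gaussian density proportional to $\exp(-\|Du\|^2/2\sigma^2)$. Under it, $Du/\sigma$ is a standard Gaussian vector in a subspace, so each coordinate of $Du$ has variance at most $\sigma^2$. By (A3) and a union bound, $\|Du\|_\infty\le\delta/2$ with probability at least $\frac12$. Let $\varphi$ equal one on $[0,\delta/2]$, vanish beyond $\delta$, and be linear in between. Take the prior $\varpi$ proportional to $\varphi(\|Du\|_\infty)^2\varpi_0(u)$. Its normalizing constant is at least $\frac12$, so
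\[
4\int(\partial_v\sqrt\varpi)^2\le C\,\Ex_{\varpi_0}\Big[\frac{\|Dv\|^2}{\delta^2}+\frac{\langle Du,Dv\rangle^2}{\sigma^4}\Big]\le\frac C{\sigma^2}\|Dv\|^2 .
\]
The data contribute at most $C\sigma^{-2}\sum_{|i-j|\le\ell}|v_j-v_i|^2\le C\sigma^{-2}\|Dv\|^2$ to $v^\top\mathcal Iv$. By (F3), $\Ex\|\hat u-u\|^2$ is thus at least $c\sigma^2$ times the trace of the inverse of $D^\top D$ compressed to the range of $\Pi$.

For each spatial coordinate, this range has codimension $d+1$. By interlacing, the trace is at least $\sum_{k\ne0}\mu_k^{-1}$ with its $d$ largest terms omitted. Each omitted term is twice the retained term with $k=(1,1)$ or $k=(1,1,0)$. The trace is therefore at least $cN\gamma_1$, and~\eqref{eq:reduce} gives $\Risk\ge c\sigma^2\gamma_1$.

\subsubsection*{Lower bound in the flexible case}
Take $\Phi$ and $Q$ from~\eqref{eq:flex}, and let $\kappa=c_1\sigma/\sqrt N$ for a small constant $c_1$. Compare the nominal world, with $p_i^0=Ti$, $A=0$ and $\lambda=0$, to the world
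\[
p_i^1=\kappa^{-1}\Phi(\kappa i),\qquad Q_i=Q(\kappa i),\qquad\lambda_i=0 .
\]
The latter has $\|Du\|_\infty+\|A\|_\infty\le C\kappa L$. Since $\kappa L\le c_1\sigma\le c_1$, it lies in $\Theta_\delta$ for small $c_1$. By~\eqref{eq:flex},
\[
p_j^1-p_i^1=\int_0^1Q\big(\kappa(i+t(j-i))\big)\,T(j-i)\,dt ,
\]
so $|w_{ij}|\le C\kappa$ whenever $|i-j|\le\ell$. The Kullback--Leibler divergence between the two data laws is then at most $CN\kappa^2/\sigma^2=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $\frac12$.

Choose $a,b$ with $\partial_a\partial_b\Phi(0)\ne0$, and put $n=\lfloor L/3\rfloor$. The second difference of $p^1$ with step $n$ in directions $a$ and $b$ is defined at $N/9$ or more nodes, where it equals
\[
\kappa n^2\big(\partial_a\partial_b\Phi(0)+O(\kappa L)\big).
\]
This difference operator has norm at most four and annihilates affine arrays. Hence $\|\Pi p^1\|_V\ge c\kappa L^2$, whereas $\Pi p^0=0$.

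Suppose that some $\hat p$ has error below $\eta^2$ in both worlds. If~\eqref{eq:align} holds with $p=p^0$, then $\|\Pi p^1\|_V\le2\eta$. If it holds with $p=p^1$, then $\|M\|\,\|\Pi p^1\|_V\le2\eta$. In this second case, centering~\eqref{eq:align} also gives $cL\le2\eta+CL\|M\|$, so either $\eta\ge cL$ or $\|M\|\ge c$. In every case, $\eta\ge c\kappa L^2$.

The sets of estimates with error below $c\kappa^2L^4$ in the two worlds are thus disjoint. By the total variation bound, any estimator misses the corresponding set with probability at least $\frac14$ in one of the worlds. Therefore
\begin{equation}\label{eq:soft}
\Risk\ge c\kappa^2L^4\ge c\,\sigma^2L^4/N .
\end{equation}
By~\eqref{eq:gamma}, this is of order $\sigma^2\gamma_2$. The proof of Proposition~\ref{prop:main} is complete.\hfill$\square$

\subsubsection*{Proof of Proposition~\ref{prop:aisle}}
Now $N=LH$ and $\mu_k\asymp k_1^2/L^2+k_2^2/H^2$. For $n\in\{1,2\}$ and $k_2\ge1$, summing $\mu_k^{-n}$ over $k_1$ gives at most $CL(H/k_2)^{2n-1}$. The terms with $k_2=0$ contribute at most $CL^{2n}$. Hence
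\[
\gamma_1\le C(L/H+\log H),\qquad\gamma_2\le CL^3/H,
\]
and the hypothesis implies (A3). Lemmas~\ref{lem:mart} and~\ref{lem:sync}, and the rest of the flexible upper bound, do not use equality of the sides. They give $\Risk\le C\sigma^2L^3/H$.

For the lower bound, construct $\Phi$ from $B_1=S(\mathbf e_3)$ and $B_2=0$, and take $a=b=1$. Then $\partial_1^2\Phi(0)=\mathbf e_3\times t_1\ne0$. The quantity $\kappa L=c_1\sigma\sqrt{L/H}$ is small by hypothesis, so the proof of~\eqref{eq:soft} applies. It gives $\Risk\ge c\sigma^2L^4/N=c\sigma^2L^3/H$.\hfill$\square$

\end{document}
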